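# Testing in the Gaussian mixture block model beyond the embedding threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture block model of Li and Schramm, each of $n$ vertices has a hidden vector in $\mathbb R^d$, drawn from a mixture of two Gaussians whose means are $2\mu$ apart. Two vertices are adjacent when their inner product exceeds a threshold that gives edge density $p$. When the dimension exceeds the average degree, we show that the smallest separation at which two communities can be told from one is, up to polylogarithmic factors,
$$\min\big\{n^{-3/8}p^{-1/4},\ \ n^{-1/4}(pd)^{-1/6},\ \ (npd)^{-1/4}\big\}.$$
The last term is the Kesten–Stigum scale, which the spectral test of Li and Schramm reaches. Their guarantee is therefore optimal for $d\ge\max\{np,1/p\}$. For $np\ll d\ll 1/p$ it can be improved by a polynomial factor, and communities can be detected even though they cannot be found. We also show that the latent dimension can be identified exactly up to $d\approx\max\{np,\,n^{3/4}p^{1/2}\}$, and no further. The lower bounds hold in total variation, between graph distributions that may both be far from Erdős–Rényi.

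## 1 Introduction

To benchmark an algorithm on a generative model, one needs to know how well any algorithm could do. For the stochastic block model (SBM) the answer is classical: two symmetric communities can be detected above the Kesten–Stigum threshold and not below it [MNS15, Ban18]. The proofs rely on the independence of the edges given the labels.

Li and Schramm [LS23] studied a geometric alternative, the Gaussian mixture block model (GMBM), in which this independence fails. Ignoring logarithms, they proved that for $d<n$ a spectral test detects the communities once $\mu\ge\max\{d^{-3/4},(npd)^{-1/4}\}$. They also proved that an eigenvalue gap reveals the dimension when $d\le np$. Their lower bound for testing, $\mu\gtrsim(nd)^{-1/4}$, hands the latent vectors to the observer, so it does not depend on $p$. They asked for lower bounds that reflect what is lost in passing from the vectors to the graph.

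We answer this question for testing when $d$ exceeds $np$ by a polylogarithmic factor, the range in which the latent vectors cannot be recovered [MZ24]. We also answer it for dimension estimation. One might expect the GMBM to behave like the SBM in this range, as [LS23] anticipates for clustering. For testing, this turns out to be right only when $d\gtrsim1/p$.

### 1.1 Our results

**Definition 1.1** ([LS23])**.** To sample $G\sim\mathbf G_{n,d}(p,\mu)$, draw independent uniform labels $x_i\in\{\pm1\}$ and independent vectors $u_i\sim\mathcal N(\mu x_ie_1,\frac1d\mathrm{Id})$. Join $i$ and $j$ when $\langle u_i,u_j\rangle\ge\tau$, where $\tau$ makes the edge probability equal to $p$.

Throughout, $1/n\le p\le1/2-\varepsilon$ for a fixed $\varepsilon>0$, $n$ is large, and $L=\log(nd)$.

**The statistics.** Let $A$ be the adjacency matrix and $\bar A_{ij}=A_{ij}-p$. Our upper bounds use the signed wedge and triangle counts
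$$Y_\wedge=\sum_i\sum_{j<k,\ j,k\ne i}\bar A_{ij}\bar A_{ik},\qquad Y_\triangle=\sum_{i<j<k}\bar A_{ij}\bar A_{jk}\bar A_{ik}.$$

**Theorem 1.2 (Hypothesis testing).** There is a constant $C=C(\varepsilon)$ such that the following holds whenever $d\ge npL^C$. Let
$$\mu_c=\min\big\{n^{-3/8}p^{-1/4},\ n^{-1/4}(pd)^{-1/6},\ (npd)^{-1/4}\big\}.$$

1. For every $\mu\ge0$,
$$\mathrm{TV}\big(\mathbf G_{n,d}(p,0),\mathbf G_{n,d}(p,\mu)\big)\le L^C(\mu/\mu_c)^4+(nd)^{-10}.$$
2. If $L^C\mu_c\le\mu\le L^{-C}d^{-1/4}$, the two models can be distinguished with error $o(1)$. It suffices to threshold $Y_\wedge$ when $d\le1/p$, and $Y_\triangle$ when $d>1/p$.
3. If $\mu\le L^{-C}(npd)^{-1/4}$, no rule guesses whether two given vertices have the same label with probability above $1/2+o(1)$.

For $np<\sqrt n$ there are three regimes. For $np\ge\sqrt n$ only the last occurs.

| Dimension | Threshold $\mu_c$ | Attained by |
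|---|---|---|
| $np\le d\le n^{3/4}p^{1/2}$ | $n^{-3/8}p^{-1/4}$ | wedges |
| $n^{3/4}p^{1/2}\le d\le1/p$ | $n^{-1/4}(pd)^{-1/6}$ | wedges |
| $d\ge1/p$ | $(npd)^{-1/4}$ | triangles |

For example, take $np=n^{0.1}$ and $d=n^{0.2}$. The results of [LS23] place the threshold between $n^{-0.3}$ and $n^{-0.075}$. The true value is $n^{-0.15}$. Between $n^{-0.15}$ and $n^{-0.075}$ the communities can be detected, but part 3 shows that they cannot be clustered better than by chance. The symmetric two-community SBM has no such phase.

For the second result, put
$$\Delta_\triangle=\Big(\frac{np}d\Big)^{3/2},\qquad\Delta_\wedge=\frac{n^{3/2}p}{d^2},\qquad\Delta=\Delta_\triangle+\Delta_\wedge,\qquad d_c=\max\{np,\ n^{3/4}p^{1/2}\}.$$

**Theorem 1.3 (Estimating the latent dimension).** There is a constant $C=C(\varepsilon)$ such that:

1. Given $n$, $p$ and $G\sim\mathbf G_{n,d}(p,0)$, one can recover $d$ exactly with probability $1-o(1)$, uniformly over $\log^Cn\le d\le d_c/\log^Cn$.
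2. If $npL^C\le d<d'\le2d$, then
$$\mathrm{TV}\big(\mathbf G_{n,d}(p,0),\mathbf G_{n,d'}(p,0)\big)\le L^C(d'-d)\Delta,$$
and this distance tends to $1$ if $(d'-d)\Delta\ge L^C$.

In particular, dimensions $d$ and $d+1$ are indistinguishable once $d\ge d_cL^C$. So the eigengap estimator of [LS23] has the best possible range, up to logarithms, when $np\ge\sqrt n$. In sparser graphs the dimension remains identifiable long after the embedding is lost. At bounded average degree it is identifiable up to $d\approx n^{1/4}$.

### 1.2 Related work

**The Gaussian mixture block model.** Fernandez and Zhu [FZ26] sharpened the embedding guarantee of [LS23] at $\mu=0$ and gave an exact recovery algorithm for the labels. They also showed that isolated vertices prevent exact recovery at very large separation. We know of no earlier testing lower bound for this model that improves on $(nd)^{-1/4}$.

**Detecting geometry.** The comparison of geometric graphs with $G(n,p)$ has a long history [BDER16, LMSY22], which includes anisotropic Gaussian vectors [EM20, BBH24]. On the sphere, the conjectured threshold $d\asymp(np\log(1/p))^3$ is now known for polynomial average degrees [DMS+26a, HMS26, DMS+26b]. Such results compare two geometric models only when both are close to $G(n,p)$, which requires $d\gg(np)^3$. Our bounds reach $d=npL^C$.

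**Signed counts.** Signed triangles were introduced in [BDER16]. Bangachev and Bresler [BB24] discovered that signed wedges can beat triangles for testing a sparse Gaussian geometric graph against $G(n,p)$, because the latent norms fluctuate. They also proved a matching low-degree lower bound. The idea of using wedges is theirs. We determine how the mixture changes the wedge count, and prove that no test of any kind does substantially better than the two counts.

**Dimension estimation.** For $p=1/2$, triangles identify $d$ when $d\ll n$ [BDER16]. A comparison of Wishart matrices due to Eldan [Eld15] shows that this is impossible when $d\gg n$. That comparison reveals all the inner products, so it cannot work for $d<n$, where their rank gives $d$ away.

**Methods.** We use the integration by parts of Malliavin calculus [Nua06], and a cumulant expansion of the kind used for random matrices [KKP96, EKS19]. Pairs near the threshold play a special role, as do the "fragile edges" of [BB24]. Our main new tool is Proposition 4.1.

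### 1.3 Directions for future research

1. *Sharp constants.* All our thresholds lose polylogarithmic factors. When $d$ is much larger than both $np$ and $1/p$, does contiguity hold up to the exact Kesten–Stigum constant?
2. *Lower dimensions.* Theorem 1.2 does not cover $d\le npL^C$. Our method stops there because the near-threshold neighbors of a vertex cease to be almost orthonormal.
3. *Testing with unknown dimension.* A small decrease in $d$ mimics the effect of the mixture on the wedge count. What is the threshold when $d$ is a nuisance parameter?

## 2 Technical overview

**Where the thresholds come from.** Normalize the inner products $X_{ij}$ to have variance one, and put $a=d\mu^2$. To first order in $a$, the mixture only rescales the inner products, and the choice of $\tau$ cancels this. What remains is a change of order $(a^2+a^3)d^{-3/2}$ in the joint cumulant of $X_{12},X_{23},X_{13}$, and of order $(a^2+a^3)d^{-2}$ in $\mathrm{Cov}(X_{12}^2,X_{13}^2)$. The two counts therefore have signal-to-noise ratios about $(a^2+a^3)\Delta_\triangle$ and $(a^2+a^3)\Delta_\wedge$. Solving $(a^2+a^3)\Delta=1$ gives $\mu_c$.

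**Square-root cancellation.** Write an arbitrary test as a bounded function $h(X)$. If the entries of $X$ were independent Gaussians, orthogonality would bound a sum of expected derivatives of $h$ by a weighted $\ell^2$ norm of its coefficients. Proposition 4.1 gives the same bound for our $X$, at derivative orders up to $\log n$, although $X$ may have no density.

The reason is that $\partial_{ij}h$ vanishes unless $X_{ij}$ is near the threshold. Each vertex lies in only about $np\ll d$ such pairs. So one of them can be moved, with the others held essentially fixed, by moving a single latent vector.

**Expanding an arbitrary test.** We join the two models by a path and expand the derivative of $\mathbb Eh(X)$ in cumulants. The terms are indexed by connected multigraphs with even degrees. Those containing a cycle are dominated by the triangle, and trees with at least two edges are dominated by the doubled wedge. Terms supported on a single pair can be too large individually. A Hermite-type recurrence shows that they cancel, because the edge density is constant along the path.

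## 3 Preliminaries and notation

Let $K=\lceil L\rceil$. The constants $c,C$ depend only on $\varepsilon$ and may change from line to line. The constant $C_0$ is large and is chosen after them; the constants in the two theorems are chosen after $C_0$. Let $\varphi$ and $\Psi$ be the standard Gaussian density and upper tail, and let $t_*=\Psi^{-1}(p)$. Then $c\le t_*\le\sqrt{2L}$ and $\varphi(t_*)\asymp t_*p$.

Let $\mathcal E$ be the set of pairs of vertices. We view a tuple $\mathbf e\in\mathcal E^k$ as a multigraph. Its *support* is its set of distinct pairs, of size $\#\mathbf e$. It is *tree-like* if its support is a tree with at least two edges. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_q$ for the $L^q$ norm. For a tensor $M$ indexed by $\mathcal E^k$, put
$$|M|_\star^2=\sum_{\mathbf e}M_{\mathbf e}^2\,p^{\#\mathbf e}.$$

Convolving $3K$ narrow bumps gives, for each $w>0$, a *step of width $w$*. This is a smooth nondecreasing function that equals $0$ on $(-\infty,-w]$ and $1$ on $[w,\infty)$, and whose $j$th derivative is bounded by $(CK/w)^j$ for $j\le3K$.

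### Two paths

Give each vertex an independent sign $x_i$, standard Gaussians $\zeta_i,\gamma_i$, and a standard Gaussian vector $g_i\in\mathbb R^{m-1}$. Put $y_i=\sqrt a\,x_i+\sqrt\rho\,\zeta_i$ and $v=m+(a+\rho)^2$. Define
$$X=W+\Theta,\qquad W_{ij}=\frac{\langle g_i,g_j\rangle}{\sqrt v},\qquad\Theta_{ij}=\frac{\gamma_i\gamma_j+y_iy_j}{\sqrt v}.$$
Each $X_e$ has variance one. The graph consists of the pairs with $X_e\ge t$, where $\Pr(X_e\ge t)=p$. We use two paths with parameter $s$, and a dot denotes the derivative in $s$.

- The *mixture path* has $m=d-1$, $\rho=1$ and $a=s^2$, for $0\le s\le\mu\sqrt d$. It joins $\mathbf G_{n,d}(p,0)$ to $\mathbf G_{n,d}(p,\mu)$. Put $\omega=s^3/(1+s^2)^2$ and $\sigma=(d\mu^2)^2+(d\mu^2)^3$.
- The *dimension path* has $m=d$, $a=0$ and $\rho=s^2$, for $0\le s\le1$. It joins $\mathbf G_{n,d}(p,0)$ to $\mathbf G_{n,d+1}(p,0)$. Put $\omega=\sigma=1$.

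On both paths,
$$\int\omega\,(1+a)^3\,ds\le\sigma.\tag{1}$$
Finally, put $b=(1+a)/\sqrt d$ and $\lambda=b\sqrt{np}$. Both are nondecreasing along the path, and $d\le v\le d(1+b^2)$. We assume from now on that $b\le L^{-C_0}$.

### Cumulants

Let $\kappa(\mathbf e)$ be the joint cumulant of $X_{e_1},\dots,X_{e_k}$.

**Lemma 3.1.** The cumulant $\kappa(\mathbf e)$ vanishes unless $\mathbf e$ is connected and has even degrees. For every $k\ge2$,
$$|\kappa(\mathbf e)|\le(Ck)^k\big(d^{1-k/2}+b^k\big),\qquad|\dot\kappa(\mathbf e)|\le(Ck)^k\,\omega\,b^k.$$
If $\mathbf e$ is tree-like, $b^k$ may be replaced by $b^k/(1+a)$ in both bounds.

*Proof.* The first claim follows from independence, and from negating all the variables of one vertex. In particular, each pair in a contributing tree-like tuple has even multiplicity, so $k\ge4$ for such tuples.

Let $Q(a,\rho)$ be the joint cumulant of the products $y_iy_j$ indexed by $\mathbf e$. Coordinates are independent, so
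$$\kappa(\mathbf e)=v^{-k/2}\big(mQ(0,1)+Q(a,\rho)\big).$$
The function $Q$ is a homogeneous polynomial of degree $k$. For complex $|a|,|\rho|\le1$, Jensen's inequality shows that the joint moment generating function of the $k$ products is within $1/2$ of $1$ when its arguments have modulus at most $c/k$. By Cauchy's estimates, the coefficients of $Q$ are at most $(Ck)^k$.

The coefficient of $a^k$ is the joint cumulant of the signs $x_ix_j$. These are independent on a tree, so this coefficient vanishes for tree-like $\mathbf e$. The bounds on $\kappa$ follow, as do the bounds on $\dot\kappa$ along the dimension path.

On the mixture path, $\dot\kappa=2s\,v^{-k/2}J(a)$, where
$$J(a)=\partial_aQ(a,1)-k(1+a)\,\frac{mQ(0,1)+Q(a,1)}v.$$
For $a\ge1$, using $a^2\le d$, we get $|J|\le(Ck)^ka^{k-1}$. In the tree-like case we get $|J|\le(Ck)^ka^{k-2}$.

For $a\le1$, note that a random sign and a standard Gaussian share their first three moments. Hence $Q(a,1)=Q(0,1+a)+O(a^2)$ as $a\to0$. This gives $\partial_aQ(0,1)=kQ(0,1)$, and so $J(0)=0$. Since $|J'|\le(Ck)^k$ on $[0,1]$, we have $|J|\le(Ck)^ka$. Together these are the stated bounds. ∎

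For a set $S$ of at most six pairs and complex numbers $|z_e|\le2L$, define
$$R_S(z)=\sum_k\frac1{k!}\sum_{\mathbf e\in\mathcal E^k\text{ with support }S}\kappa(\mathbf e)\,z_{e_1}\cdots z_{e_k}.$$
The $k$th term is at most $(CL)^kb^{k-2}$, so the series converges geometrically. For a single pair we call it $\Lambda(z)$; thus $\Lambda(z)=z^2/2+O(L^4b^2)$. Define a complex measure on the segment $\{t_*+i\xi:|\xi|\le L\}$ by
$$\nu_u(dz)=\frac{e^{\Lambda(z)-uz}}{2\pi i\,z}\,dz.$$

**Lemma 3.2.** Let $|u-t_*|\le1/L$.

1. The total variation of $\nu_u$ is at most $Cp$. For $j=0,1,2$, the integrals $\int z^j\,d\nu_u$ equal $\Psi(u)$, $\varphi(u)$, $u\varphi(u)$ respectively, up to $O(L^6b^2p)$.
2. For a graph $\Gamma$ with at most six edges,
$$\Pr(X_e\ge u\text{ for all }e\in\Gamma)=\int\prod_{S\subseteq\Gamma,\,|S|\ge2}e^{R_S}\,d\nu_u^{\otimes\Gamma}+O(e^{-cL^2}).$$
3. The density of $X_e$ at $u$ lies between $cp$ and $C$. Moreover $|t-t_*|\le L^{-2}$.

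*Proof.* Part 1 follows by replacing $\Lambda$ with $z^2/2$ and extending the segment to a line.

For part 2, use Laplace inversion on $\mathrm{Re}\,z_e=t_*$. On the product of the segments, the moment generating function is $\exp\sum_SR_S$, so it remains to bound the rest of the contour. One Gaussian coordinate contributes the factor $\det(P-i\Xi/\sqrt v)^{-1/2}$. Here $P=\mathrm{Id}+o(1)$ is real symmetric, and $\Xi$ is the symmetric matrix with entries $\xi_e$. Diagonalizing $P^{-1/2}\Xi P^{-1/2}$ gives
$$|\det(P-i\Xi/\sqrt v)|\ge\det P\cdot(1+|\xi|^2/v)^{1/2}.$$
The integrand is therefore at most $e^{CL}(1+|\xi|^2/v)^{-m/4}$, whose integral over $|\xi|\ge L$ is $O(e^{-cL^2})$.

The same argument shows that the density is $\int z\,d\nu_u+O(e^{-cL^2})$. Part 3 now follows from parts 1 and 2. ∎

## 4 Proofs of the main results

In Sections 4.1–4.3 we assume that $\lambda\le L^{-C_0}$. In particular, $d\ge npL^{2C_0}$.

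### 4.1 Integrating by parts on the near-threshold pairs

Let $\mathcal I=[t_*-1/L,\,t_*+1/L]$ and $\mathcal I'=[t_*-2/L,\,t_*+2/L]$. Call a smooth function $f:\mathbb R^{\mathcal E}\to\mathbb R$ *local* if $\partial_ef(x)=0$ whenever $x_e\notin\mathcal I$. Derivatives of local functions are local.

**Proposition 4.1.** Let $f$ be local, with all partial derivatives of order at most $2K$ bounded by $e^{L^3}$. For every tensor $M$ of order $1\le k\le2K$,
$$\big|\mathbb E\langle M,\nabla^kf(W)\rangle\big|\le L^{Ck}\,|M|_\star\,\big(\|f(W)\|_2+e^{-L^3}\big).$$

Let $S_i=\{j:W_{ij}\in\mathcal I'\}$, and let $G_i$ be the matrix with columns $g_j/\sqrt v$ for $j\in S_i$. Let $\mathcal G$ be the event that, for every $i$, both $|g_i|^2\le2v$ and $\|G_i^\top G_i-\mathrm{Id}\|_{\rm op}\le1/2$.

**Lemma 4.2.** We have $\Pr(\mathcal G^c)\le e^{-L^7}$. For every set $S$ of at most $2K$ pairs,
$$\Pr(W_e\in\mathcal I'\text{ for all }e\in S)\le(Lp)^{|S|}.$$

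*Proof.* Each of the next three statements fails with probability at most $2e^{-cd/L^2}$.

First, $|g_i|^2/v\in[1-1/L,1+1/L]$. Given such a $g_i$, the $W_{ij}$ are independent Gaussians, and each lies in $\mathcal I'$ with probability at most $Cp$. So, second, $|S_i|\le d/L^2$.

Now condition also on all the $W_{ij}$. Then $G_i^\top G_i=ww^\top+\Xi^\top\Xi/v$, where $w_j=W_{ij}/|g_i|$ and $\Xi$ is a standard Gaussian $(m-2)\times|S_i|$ matrix. We have $|w|^2\le C/L$. Third, the singular values of $\Xi$ lie within $\sqrt{|S_i|}+\sqrt d/L$ of $\sqrt{m-2}$ [DS01, Theorem II.13]. A union bound over $i$ proves the first claim.

For the second, let $u=t_*-2/L$ and let $A_S$ be the adjacency matrix of $S$. Markov's inequality for $\exp(u\sum_{e\in S}W_e)$ bounds the probability by
$$e^{-|S|u^2}\det(\mathrm{Id}-uA_S/\sqrt v)^{-(m-1)/2}\le2e^{-|S|u^2/2}.$$
Finally, $e^{-u^2/2}\le C\sqrt L\,p$. ∎

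Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $\mathcal I$, is supported in $\mathcal I'$, and satisfies $|\chi^{(j)}|\le L^{3j}$ for $j\le3K$. Put $N=\lceil L^4\rceil$.

Write $\mathsf D$ for the gradient in the coordinates of $g=(g_1,\dots,g_n)$. For a matrix-valued function $P(g)$, define, pointwise in $g$,
$$[P]_j=\sup_{|w|=1}|\mathsf D^j(Pw)|,$$
where $w$ is a constant vector. Leibniz's rule gives
$$[PP']_j\le\sum_\ell\binom j\ell[P]_\ell\,[P']_{j-\ell}.\tag{2}$$

**Lemma 4.3.** There are a constant $C_1$ and linear maps $V=V(g):\mathbb R^{\mathcal E}\to\mathbb R^{n(m-1)}$, smooth in $g$, such that the following hold on $\mathcal G$.

1. For every local $\Phi$ and every vector $w$,
$$\big|\langle w,\nabla\Phi(W)\rangle-\langle Vw,\mathsf D[\Phi(W)]\rangle\big|\le2^{1-N}|w|\,|\nabla\Phi(W)|.$$
2. For $0\le j\le2K$, we have $[V]_j\le L^{C_1(j+1)}$ and $|\mathsf D^j\chi(W_e)|\le L^{C_1j}$.

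*Proof.* Let $U_i$ have columns $g_j/\sqrt v$ for all $j\ne i$, and let $\chi_i=\mathrm{diag}(\chi(W_{ij}))_{j\ne i}$. Set
$$P_i=\chi_i(\mathrm{Id}-U_i^\top U_i)\chi_i,\qquad V_i=U_i\chi_i\sum_{r=0}^{N-1}P_i^r.$$
The $i$th block of $Vw$ is defined to be $V_i$ applied to $(w_{ij}\mathbf 1_{j>i})_{j\ne i}$.

The vector $\xi=(\partial_{ij}\Phi(W))_{j\ne i}$ satisfies $\chi_i\xi=\xi$, and the gradient of $\Phi(W)$ in $g_i$ is $U_i\xi$. Therefore
$$V_i^\top U_i\xi=\sum_{r<N}P_i^r(\mathrm{Id}-P_i)\xi=\xi-P_i^N\xi.$$
On $\mathcal G$ we have $\|P_i\|_{\rm op}\le1/2$. Summing over $i$ and applying Cauchy–Schwarz proves part 1.

On $\mathcal G$ we also have $|\mathsf DW_e|\le2$, $|\mathsf D^2W_e|\le2$ and $\mathsf D^3W_e=0$. The chain rule gives $|\mathsf D^j\chi(W_e)|\le(2jL^3)^j$, and the same bound holds for $[\chi_i]_j$.

Fix a point of $\mathcal G$. For $j\notin S_i$, the function $\chi(W_{ij})$ vanishes near that point. So when differentiating there we may replace $U_i$ by $G_i$, with $S_i$ frozen. We have
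$$[G_i]_0=[G_i^\top]_0\le2,\qquad[G_i]_1^2\le\frac{m-1}v\le1,\qquad[G_i^\top]_1^2=\frac{|S_i|}v\le1,$$
and the higher derivatives vanish. The last inequality holds because $G_i$ has full column rank.

By (2), $[P_i]_j\le L^{Cj}$ for $j\ge1$. Since $[P_i]_0\le1$, it follows that $[P_i^r]_j\le(rL^C)^j$. Summing over $r<N$ gives $[V_i]_j\le L^{C_1(j+1)}$. The map $V$ is block diagonal, so it obeys the same bound. ∎

*Proof of Proposition 4.1.* For a random tensor $Z$ whose last index $\alpha$ ranges over the coordinates of $g$, let $\delta Z=\sum_\alpha(g_\alpha Z_\alpha-\partial_\alpha Z_\alpha)$. This is the adjoint of $\mathsf D$. It satisfies
$$\|\delta Z\|_2^2\le\|Z\|_2^2+\|\mathsf DZ\|_2^2,\qquad\partial_\alpha\delta Z=Z_\alpha+\delta(\partial_\alpha Z)$$
[Nua06, Section 1.3]. Hence
$$\|\mathsf D^j\delta Z\|_2\le j\|\mathsf D^{j-1}Z\|_2+\|\mathsf D^jZ\|_2+\|\mathsf D^{j+1}Z\|_2.\tag{3}$$

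Define tensors $F_r$ of order $k-r$ by
$$(F_0)_{\mathbf e}=M_{\mathbf e}\prod_{\ell=1}^k\chi(W_{e_\ell}),\qquad F_{r+1}=\delta(VF_r),$$
where $V$ acts on the last index.

We first dispose of $\mathcal G^c$. Consider an entry of $F_r$, of $VF_r$, or of one of their derivatives of order at most $k-r$. It is a sum of at most $(nd)^{CNK}$ products. Each product contains one entry of $M$, at most $CNK$ coordinates of $g$, derivatives of $\chi$ of total order at most $2K$, and factors bounded by one. These tensors therefore have $L^4$ norm at most $e^{CL^6}|M|$, and $|M|\le n^K|M|_\star$. By Lemma 4.2 and Hölder's inequality, $\mathcal G^c$ contributes at most $e^{-L^6}|M|_\star$ to each norm or expectation below.

Let $B=L^{C_1+2}$ and $\alpha_r=B^{2r}L^k|M|_\star$. We claim that
$$\|\mathsf D^jF_r\|_2\le B^j\alpha_r\qquad(0\le j\le k-r).\tag{4}$$
For $r=0$, the product of cutoffs has $j$th derivative at most $(kL^{C_1})^j\le B^j$ on $\mathcal G$. That derivative vanishes unless every $W_{e_\ell}$ lies in $\mathcal I'$. So Lemma 4.2 gives (4).

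If (4) holds for $r$, then Leibniz's rule and Lemma 4.3 give
$$\|\mathsf D^j(VF_r)\|_2\le L^{C_1}(B+L^{C_1})^j\alpha_r+e^{-L^6}|M|_\star\le2L^{C_1}B^j\alpha_r.$$
Now (3) gives (4) for $r+1$.

By locality, $\langle M,\nabla^kf(W)\rangle=\langle F_0,\nabla^kf(W)\rangle$. Apply part 1 of Lemma 4.3 to the entries of $\nabla^{k-r-1}f$, and integrate by parts. Since $2^{1-N}n^{2K}e^{L^3}\le e^{-2L^3}$, we obtain
$$\mathbb E\langle F_r,\nabla^{k-r}f(W)\rangle=\mathbb E\langle F_{r+1},\nabla^{k-r-1}f(W)\rangle+O(e^{-2L^3}\alpha_r).$$
After $k$ steps we reach $\mathbb E[F_kf(W)]$, which has absolute value at most $\alpha_k\|f(W)\|_2$. ∎

### 4.2 The cumulant expansion

Let $\eta=(nd)^{-100}$ and let $\theta$ be a step of width $\eta$. Define $\tilde t=\tilde t(s)$ by $\mathbb E\theta(X_e-\tilde t)=p$. Then $|\tilde t-t|\le\eta$. By Lemma 3.2, $\mathbb E\theta'(X_e-\tilde t)\ge cp$, so $\tilde t$ is continuously differentiable in $s$.

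Let $T$ be a function of the graph with $|T|\le(nd)^2$. Its *smoothing* $h(x)$ is the multilinear extension of $T$, evaluated at $(\theta(x_e-\tilde t))_e$. It has three properties:

- $h(X)=T(G)$ except with probability $Cn^2\eta$;
- $\partial_eh(x)=0$ whenever $|x_e-\tilde t|>\eta$;
- its partial derivatives of order at most $2K+1$ are bounded by $e^{CL^2}$.

**Corollary 4.4.** Let $f$ be $h$ or $(x_e-\tilde t)\partial_eh$. Let $M$ be a random tensor of order $1\le k\le2K$, and let $\Theta'$ be a random array with $|\Theta'_{e'}|\le|\Theta_{e'}|$ for all $e'$. If both are functions of the variables $(x_i,\zeta_i,\gamma_i)_i$, then
$$\big|\mathbb E\langle M,\nabla^kf(W+\Theta')\rangle\big|\le L^{Ck}\big(\mathbb E|M|_\star^2\big)^{1/2}\big(\|f(W+\Theta')\|_2+e^{-L^2}\big).$$

*Proof.* Except with probability $e^{-L^5}$, all $|\zeta_i|$ and $|\gamma_i|$ are at most $L^3$. Then the entries of $\Theta'$ are at most $1/(2L)$, so $f(\cdot+\Theta')$ is local. Apply Proposition 4.1 conditionally, followed by Cauchy–Schwarz. On the exceptional event, use Cauchy–Schwarz and the uniform bound on the derivatives. ∎

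**Proposition 4.5.** Let $e\in\mathcal E$, $1\le r\le K$ and $Z\in\{X_e,\dot X_e\}$. Then
$$\mathbb E[Z\,\partial_e^rh(X)]=\sum_{k=1}^{K-1}\frac1{k!}\sum_{\mathbf e\in\mathcal E^k}\kappa(Z,X_{e_1},\dots,X_{e_k})\,\mathbb E\,\partial_{\mathbf e}\partial_e^rh(X)+O\big((nd)^{-100}\big).$$

*Proof.* Take $e=\{1,2\}$. By linearity and the symmetry of the $m$ Gaussian coordinates, it suffices to treat $Z\in\{\gamma_1\gamma_2,\ y_1y_2,\ \dot y_1y_2,\ y_1\dot y_2\}$. This costs a factor $Cd$ in the error. Now $(Z,\Theta)$ is independent of $W$, so $X$ may be replaced by $\Theta$ in the cumulants. We expand $\mathbb E[Z\psi(\Theta)]$ for a general smooth $\psi$, and then take $\psi(\vartheta)=\mathbb E\,\partial_e^rh(W+\vartheta)$.

*One step of the expansion.* Call a tuple *rooted* if each $e_j$ meets $e\cup e_1\cup\dots\cup e_{j-1}$. Call a random tensor $F$ of order $k$ rooted if it is supported on rooted tuples, and $F_{\mathbf e}$ depends only on the variables $(x_i,\zeta_i,\gamma_i)$ with $i\in e\cup e_1\cup\dots\cup e_k$.

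Revealing the vertices in order gives martingale differences $\mathsf M_iF$ with $F-\mathbb EF=\sum_i\mathsf M_iF$. Let $\Theta^i$ agree with $\Theta$ on the pairs containing $i$ and vanish elsewhere. Since $\Theta-\Theta^i$ does not depend on vertex $i$,
$$\mathbb E\langle\mathsf M_iF,\nabla^k\psi(\Theta-\Theta^i)\rangle=0.$$
Taylor expand this identity about $\Theta$ and sum over $i$. The result is
$$\mathbb E\langle F,\nabla^k\psi(\Theta)\rangle=\langle\mathbb EF,\mathbb E\nabla^k\psi(\Theta)\rangle+\sum_{j=1}^{K-k-1}\mathbb E\langle\mathsf J_jF,\nabla^{k+j}\psi(\Theta)\rangle+\mathrm{Rem}(F),\tag{5}$$
where
$$\mathsf J_jF=\frac{(-1)^{j+1}}{j!}\sum_i\mathsf M_iF\otimes(\Theta^i)^{\otimes j}$$
and
$$|\mathrm{Rem}(F)|\le\sum_i\sup_{0\le u\le1}\Big|\mathbb E\big\langle\mathsf M_iF\otimes(\Theta^i)^{\otimes(K-k)},\nabla^K\psi(\Theta-u\Theta^i)\big\rangle\Big|.$$
The tensor $\mathsf J_jF$ is rooted, and at most two values of $i$ contribute to each of its entries.

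*Iterating.* Put $F_0=Z$ and $F_k=\sum_{j<k}\mathsf J_{k-j}F_j$. Summing (5) over $F_0,\dots,F_{K-1}$ gives
$$\mathbb E[Z\psi(\Theta)]=\sum_{k<K}\langle\mathbb EF_k,\mathbb E\nabla^k\psi(\Theta)\rangle+\sum_{k<K}\mathrm{Rem}(F_k).\tag{6}$$
For polynomials $\psi$ of degree less than $K$, the remainders vanish. For such $\psi$ the same identity holds with the tensor $\kappa(Z,\Theta_{e_1},\dots,\Theta_{e_k})/k!$ in place of $\mathbb EF_k$. Indeed, these are the Taylor coefficients of $\mathbb E[Ze^{\langle z,\Theta\rangle}]/\mathbb Ee^{\langle z,\Theta\rangle}$. Testing on monomials of increasing degree shows that the symmetrization of $\mathbb EF_k$ equals this tensor. The term $k=0$ vanishes because $\mathbb EZ=0$.

*The remainders.* Let $q=2K+2$ and $\beta=CKb$, so that $\|Z\|_q\le d$ and $\|\Theta_{e'}\|_q\le\beta$. By induction, using Hölder's inequality and $4\sum_{j<k}5^j\le5^k$, each entry of $F_k$ has $L^{q/(k+1)}$ norm at most $d(5\beta)^k$. So the tensors in the remainders have entries of $L^2$ norm at most $2d(5\beta)^K$.

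Build a rooted tuple one pair at a time. There are at most $(K+2)n$ choices that add a vertex, and each of these contributes a new factor $p$. There are at most $(K+2)^2$ other choices. Hence
$$\sum_{\text{rooted }\mathbf e\in\mathcal E^K}p^{\#\mathbf e}\le\big(2(K+2)^2np\big)^K.$$
Appending $r$ copies of $e$ to each tuple does not increase $|\cdot|_\star$. So Corollary 4.4 bounds the total remainder in (6) by $(nd)^6(L^C\lambda)^K\le(nd)^6L^{-K}$. This is smaller than any fixed power of $1/(nd)$. ∎

### 4.3 The total variation bound

Let $\kappa_k$ be the $k$th cumulant of $X_e$. Let $\kappa_k^\circ$ be the tensor with entries $\kappa(\mathbf e)\mathbf 1_{\#\mathbf e\ge2}$, for $\mathbf e\in\mathcal E^k$. Put $\mathcal R=(1+a)d\Delta$, so that $\mathcal R\ge d^{-1/2}$ and $b^2\mathcal R=(1+a)^3\Delta$.

**Lemma 4.6.** For every constant $C'$ there is a constant $C$ such that
$$\sum_{k\le K}L^{C'k}|\kappa_k^\circ|_\star\le L^C\mathcal R,\qquad\sum_{k\le K}L^{C'k}|\dot\kappa_k^\circ|_\star\le L^C\omega b^2\mathcal R.$$

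*Proof.* Up to relabeling the vertices, there are at most $k^{2k}$ connected $k$-tuples with even degrees. If the support contains a cycle, then $k\ge3$ and there are at most $\#\mathbf e$ vertices. The sum of $p^{\#\mathbf e}$ over all labelings is then at most $(np)^k$. If the tuple is tree-like, then $k\ge4$ and $\#\mathbf e\le k/2$, so this sum is at most $n(np)^{k/2}$.

For $k\ge3$ we have $d^{1-k/2}\le b^{k-2}/(1+a)$. Lemma 3.1 therefore gives
$$|\kappa_k^\circ|_\star\le L^{Ck}b^{k-2}\Big((np)^{k/2}\,\mathbf 1_{k\ge3}+\frac{\sqrt n\,(np)^{k/4}}{1+a}\,\mathbf 1_{k\ge4}\Big).$$
It bounds $|\dot\kappa_k^\circ|_\star$ by $\omega b^2$ times the same expression. Since $\lambda\le L^{-C_0}$, the series are dominated by their first terms. These sum to $b(np)^{3/2}+b^2n^{3/2}p/(1+a)=\mathcal R$, up to a factor $L^C$. ∎

**Proposition 4.7.** If $\lambda\le L^{-C_0}$ at the end of either path, then the total variation distance between its two endpoints is at most $L^C\sigma\Delta+(nd)^{-10}$.

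*Proof.* Let $T$ take values in $[0,1]$, and let $h$ be its smoothing. By (1), it suffices to show that
$$\Big|\frac{d}{ds}\mathbb Eh(X)\Big|\le L^C\omega b^2\mathcal R+(nd)^{-90}.\tag{7}$$

*Subtracting the edge count.* Fix $s$. Choose a number $c'$ so that
$$\tilde h=h-c'\sum_e\theta(x_e-\tilde t)$$
satisfies $\sum_e\mathbb E\,\partial_e\tilde h(X)=0$ at this value of $s$. Corollary 4.4 and $\mathbb E\theta'(X_e-\tilde t)\ge cp$ give $|c'|\le L^C$. So $\tilde h$ is the smoothing of a function bounded by $(nd)^2$.

The subtracted term has constant expectation along the path, and its derivatives indexed by tuples with $\#\mathbf e\ge2$ vanish. Put $H_r=\sum_e\mathbb E\,\partial_e^r\tilde h(X)$. Since $H_1=0$, the motion of $\tilde t$ does not contribute to the derivative in $s$. Proposition 4.5 and the multilinearity of cumulants give
$$\frac d{ds}\mathbb Eh(X)=\sum_e\mathbb E[\dot X_e\,\partial_e\tilde h(X)]=\sum_{k=2}^K\frac{\dot\kappa_kH_k+\langle\dot\kappa_k^\circ,\mathbb E\nabla^kh(X)\rangle}{k!}+O\big((nd)^{-98}\big).\tag{8}$$
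Since $|h|\le1$, Corollary 4.4 and Lemma 4.6 bound the terms involving $\dot\kappa_k^\circ$ by $L^C\omega b^2\mathcal R$ in total. It remains to bound $H_k$.

*A recurrence.* Let $f_e=(x_e-\tilde t)\partial_e\tilde h$. It is bounded by $CK(nd)^2$ and vanishes unless $|x_e-\tilde t|\le\eta$. Hence $\|f_e(X)\|_2\le(nd)^{-47}$. Also
$$\partial_e^{r-1}f_e=(x_e-\tilde t)\partial_e^r\tilde h+(r-1)\partial_e^{r-1}\tilde h.$$
For $1\le r\le K$, Corollary 4.4 (or Cauchy–Schwarz, if $r=1$) now gives
$$\sum_e\mathbb E[X_e\,\partial_e^r\tilde h(X)]=\tilde tH_r-(r-1)H_{r-1}+O\big(L^{Cr}(nd)^{-45}\big).$$
Expand the left side with Proposition 4.5. Repeating an index does not change $|\cdot|_\star$, so by Corollary 4.4 and Lemma 4.6 the terms involving two or more distinct pairs total $O(L^{Cr}\mathcal R)$. Since $\kappa_2=1$ and $\kappa_3=0$, there is a constant $C_2$ with
$$\Big|H_{r+1}-\tilde tH_r+(r-1)H_{r-1}+\sum_{k=4}^K\frac{\kappa_k}{(k-1)!}H_{r+k-1}\Big|\le L^{C_2r}\mathcal R.\tag{9}$$
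Increasing $C_2$ if necessary, Corollary 4.4 also gives $|H_r|\le L^{C_2r}(nd)^4$ for $1\le r\le2K$.

*Solving it.* Let $B=L^{C_2+2}$ and $H_*=\max_{1\le r\le2K}B^{-r}|H_r|$. For $r>K$ we have $B^{-r}|H_r|\le L^{-2K}(nd)^4\le\mathcal R$. For $1\le r\le K$, inequality (9) and Lemma 3.1 give
$$B^{-r-1}|H_{r+1}|\le H_*\Big(\frac{\tilde t}B+\frac K{B^2}+\sum_{k\ge4}C^k(bB)^{k-2}\Big)+\mathcal R\le\frac{H_*}2+\mathcal R.$$
As $H_1=0$, it follows that $H_*\le2\mathcal R$. Hence
$$\sum_{k=2}^K\frac{|\dot\kappa_kH_k|}{k!}\le2\omega\mathcal R\sum_{k\ge2}(CbB)^k\le L^C\omega b^2\mathcal R.$$
With (8), this proves (7). ∎

### 4.4 Signed wedges and triangles

In this subsection we assume only that $b\le L^{-C_0}$. Write $\nu=\nu_t$.

Let $F,F'$ be disjoint sets of pairs whose union $\Gamma$ has at most six elements. Write $e^{R_S}=1+(e^{R_S}-1)$ in Lemma 3.2 and expand the product. Inclusion–exclusion, together with $\int d\nu=p+O(e^{-cL^2})$, gives
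$$\mathbb E\Big[\prod_{e\in F}\bar A_e\prod_{e\in F'}A_e\Big]=\sum_{\mathcal C}\int\prod_{S\in\mathcal C}(e^{R_S}-1)\,d\nu^{\otimes\Gamma}+O(e^{-cL^2}).\tag{10}$$
The sum is over *covers*: families $\mathcal C$ of connected sets $S\subseteq\Gamma$ with $|S|\ge2$ whose union contains $F$.

Let $k_S$ be the least length of a tuple with even degrees and support $S$. Thus $k_S=3$ for a triangle, and $k_S\ge4$ otherwise. Lemma 3.1 gives
$$|R_S|\le L^Cb^{k_S-2},\qquad\text{and}\qquad|R_S|\le L^C\Big(d^{1-|S|}+\frac{b^{2|S|}}{1+a}\Big)\ \text{ if $S$ is a tree}.\tag{11}$$

**Lemma 4.8 (Means).** Suppose $\sigma\ge(nd)^{-10}$. Between the endpoints of either path, $\mathbb EY_\wedge$ changes by at least $cn^{3/2}p\,\sigma\Delta_\wedge$, and $\mathbb EY_\triangle$ changes by at least $c(np)^{3/2}\sigma\Delta_\triangle$. Both means increase on the mixture path and decrease on the dimension path.

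*Proof.* Superscripts $0$ and $1$ denote the endpoints, and $b$ is taken at the end of the path. The cumulants of the triangle and of the doubled wedge are
$$\kappa_\triangle=\frac{m+(a+\rho)^3}{v^{3/2}},\qquad\kappa_\wedge=\frac{2m+(a+\rho)^2(4a\rho+2\rho^2)}{v^2}.$$
At the start of either path they equal $d^{-1/2}$ and $2/d$. The dimension path replaces $d$ by $d+1$. On the mixture path, expanding $v=d+2a+a^2$ gives
$$\kappa^1_\triangle-\kappa^0_\triangle=(1+O(b^2))\frac{\frac32a^2+a^3}{d^{3/2}},\qquad\kappa^1_\wedge-\kappa^0_\wedge=(1+O(b^2))\frac{6a^2+4a^3}{d^2}.$$
On both paths, then, the changes have the stated signs and have orders $\sigma d^{-3/2}$ and $\sigma d^{-2}$.

By Lemma 3.1 and (1), any cumulant of order $k\ge3$ changes by at most $(Ck)^k\sigma d^{-3/2}b^{k-3}$. A tree-like one changes by at most $(Ck)^k\sigma d^{-2}b^{k-4}$. In particular,
$$|\Lambda^1-\Lambda^0|\le\epsilon:=L^C\sigma d^{-3/2}b.$$
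Lemma 3.2 then gives $|t^1-t^0|\le C\epsilon$, and so $d\nu^1/d\nu^0=1+O(L\epsilon)$.

For a wedge, (10) has a single term. Since $|R_\wedge^0|\le L^C/d$, replacing $\nu^0$ by $\nu^1$ in the term for endpoint $0$ costs $o(p^2\sigma d^{-2})$. Moreover,
$$e^{R^1_\wedge}-e^{R^0_\wedge}=\tfrac14(\kappa^1_\wedge-\kappa^0_\wedge)z_1^2z_2^2+O(L^Cb^2\sigma d^{-2}).$$
Since $\int z^2\,d\nu^1=(1+o(1))t_*\varphi(t_*)\ge cp$, the mean of one signed wedge changes by at least $cp^2\sigma d^{-2}$.

For a triangle, replacing $\nu^0$ by $\nu^1$ costs $o(p^3\sigma d^{-3/2})$. Every cover other than $\{\triangle\}$ has at least two members. Each factor is $O(L^Cb)$ and changes by $O(L^C\sigma d^{-3/2})$. So the total integrand changes by
$$(\kappa^1_\triangle-\kappa^0_\triangle)z_1z_2z_3+O(L^Cb\,\sigma d^{-3/2}).$$
Since $\int z\,d\nu^1=(1+o(1))\varphi(t_*)\ge cp$, the mean of one signed triangle changes by at least $cp^3\sigma d^{-3/2}$. Each count has $\Theta(n^3)$ terms. ∎

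**Lemma 4.9 (Variances).** At either endpoint,
$$\mathrm{Var}\,Y_\triangle\le L^C(np)^3(1+\lambda^4).$$
If $d\le2/p$, then also
$$\mathrm{Var}\,Y_\wedge\le L^Cn^3p^2\Big(1+(np/d)^2+n^{-1/2}(a^3\Delta_\wedge)^2\Big).$$

*Proof.* Vertex-disjoint copies are independent. Two copies have the same mean, so their covariance is at most the expectation of their product. We bound this using $\bar A_e^2=(1-2p)A_e+p^2$, (10) and (11).

*Triangles.* Identical copies contribute $O(n^3p^3)$. For copies sharing an edge, every cover contains a non-triangle or two triangles. These contribute at most $L^Cn^4p^5b^2$.

For copies sharing one vertex, the covers in which no member has edges in both triangles sum to the product of the means. Every other cover contains a set $S$ with edges in both, so $k_S\ge4$. We claim that such a cover has $\sum_{S'\in\mathcal C}(k_{S'}-2)\ge4$.

- If $S$ is the only member, then $k_S\ge6$.
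- If there are at least three members, or two non-triangles, the claim is immediate.
- Otherwise the cover consists of $S$ and one triangle. Then $S$ contains the other triangle and a further edge, so $k_S\ge5$.

These copies contribute at most $L^Cn^5p^6b^4$. The first bound follows.

*Wedges.* Put $q=b^4/(1+a)=(1+a)^3/d^2$ and $\beta=d^{-1}+q$.

- Copies on the same three vertices contribute $O(n^3p^2)$.
- Copies sharing exactly two vertices and an edge form a tree, and contribute at most $L^Cn^4p^3\beta$.
- For copies sharing two vertices and no edge, every cover contains a non-triangle. They contribute at most $L^Cn^4p^4b^2$, and $pb^2\le2q$ because $p\le2/d$.
- Copies sharing one vertex form a tree with four edges. A cover either has at least two members or is the whole tree. They contribute at most $L^Cn^5p^4(\beta^2+\sqrt d\,q^2)$.

Since $n^4p^3\beta\le n^3p^2+n^5p^4\beta^2$, the total is at most
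$$L^C\big(n^3p^2+n^5p^4d^{-2}+n^5p^4\sqrt d\,a^6d^{-4}\big).$$
The second bound follows because $d\le2n$. ∎

### 4.5 Hypothesis testing

*Proof of Theorem 1.2.* Use the mixture path. The definition of $\mu_c$ says that
$$d\mu_c^2=\min\big\{\Delta_\wedge^{-1/2},\ \Delta_\wedge^{-1/3},\ \Delta_\triangle^{-1/3}\big\}.$$
Since $\Delta_\triangle\le1$, we have $1\le\sigma\Delta\le4$ at $\mu=\mu_c$. Write $r=\mu/\mu_c$. Then $\sigma\Delta\le4r^4$ for $r\le1$, and $\sigma\Delta\ge r^4$ for $r\ge1$.

*Part 1.* The bound is trivial unless $r^2\le L^{-C_0}/2$. In that case $\lambda\le\sqrt{np/d}+r^2\le L^{-C_0}$, and Proposition 4.7 applies.

*Part 2.* The assumptions give $b\le L^{-C_0}$. Threshold the count at the midpoint of its two means. If $d\le1/p$, then $\Delta_\wedge\ge\Delta/2$ and $L\le2\log n$. By Chebyshev's inequality and Lemmas 4.8 and 4.9, the error is at most
$$L^C\big((\sigma\Delta_\wedge)^{-2}+n^{-1/2}\big)=o(1).$$
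If $d>1/p$, then $\Delta_\triangle\ge\Delta/2$, and $\lambda^3=(1+a)^3\Delta_\triangle\le4(1+\sigma\Delta_\triangle)$. The error is at most
$$L^C\frac{1+\lambda^4}{(\sigma\Delta_\triangle)^2}\le L^C(\sigma\Delta_\triangle)^{-2/3}=o(1).$$

*Part 3.* Here $\lambda\le L^{-C_0}$. A rule that answers "same label" with probability $T(G)$ succeeds with probability $1/2+\mathbb E[x_1x_2T(G)]$. Let $h$ be the smoothing of $T$, and let $\Theta^1$ be the part of $\Theta$ on the pairs containing vertex $1$. Then $\mathbb E[x_1x_2\,h(X-\Theta^1)]=0$. By Corollary 4.4,
$$|\mathbb E[x_1x_2h(X)]|\le\sup_{0\le u\le1}\big|\mathbb E\langle x_1x_2\Theta^1,\nabla h(X-u\Theta^1)\rangle\big|\le L^C\lambda=o(1).\qquad∎$$

### 4.6 Estimating the latent dimension

*Proof of Theorem 1.3.* *Part 1.* Use $Y_\triangle$ if $p\ge n^{-1/2}$, and $Y_\wedge$ otherwise. By Lemma 4.8, the mean of the count is strictly decreasing in $d$ over the stated range. Output the dimension in that range whose mean is closest to the observed count. Note that $L\le2\log n$ here.

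If $p\ge n^{-1/2}$, then $d_c=np$ and $\lambda^2=d_c/d$. By Chebyshev's inequality the error is at most $L^C(1+\lambda^4)/\Delta_\triangle^2\le L^Cd/d_c$.

If $p<n^{-1/2}$, then $np\le d_c\le1/p$ and $\Delta_\wedge=(d_c/d)^2$. The error is at most $L^C(1+(np/d)^2)/\Delta_\wedge^2\le L^C(d/d_c)^2$. In both cases it is $o(1)$.

*Part 2.* Apply Proposition 4.7 to each of the $d'-d$ dimension paths and add the bounds. The additive errors are absorbed because $\Delta\ge d^{-3/2}$.

For the converse, the changes in Lemma 4.8 all have the same sign, so they add. At both $d$ and $d'$, Lemma 4.9 gives $\mathrm{Var}\,Y_\triangle\le L^C(np)^3$, and also $\mathrm{Var}\,Y_\wedge\le L^Cn^3p^2$ if $d\le1/p$. Use wedges when $d\le1/p$ and triangles otherwise. The midpoint test has error at most $L^C((d'-d)\Delta)^{-2}=o(1)$. ∎
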